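\documentclass[pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Peff}{\Phi_{\text{eff}}}
\newcommand{\smin}{s_1^{\min}}

\begin{document}

\title{A Short Proof of the Threshold for Positive Integrated Information\\ in the Spiking-Bursting Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kanakov, Gordleeva and Zaikin described when the ``whole minus sum'' Integrated Information of the spiking-bursting model is positive. Let bursts be positively correlated in time, and let the nodes spike independently, none with certainty. Then the information is positive once the probability of a system-wide spike exceeds a threshold that depends only on the burst statistics. This condition is also necessary if the system has a symmetric bipartition, and the threshold has a closed form in the limit of weak time correlations. We derive these statements from one integral formula for the mutual information, which replaces the parameter transformation, the entropy calculation and the Taylor estimates of the original argument. That argument also assumed two facts on numerical evidence: that the threshold is unique, and that positivity for the symmetric split implies positivity for all splits. We prove both, at every admissible positive correlation, from one convexity inequality.
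\end{abstract}

\maketitle

\section{Introduction}

Integrated Information (II) \cite{Tononi} is meant to express how far a system acts as more than a collection of parts. Its ``whole minus sum'' version \cite{BarrettSeth} subtracts the time-delayed mutual informations of two parts from that of the whole. The difference can have either sign, and the sign is read as a balance between synergy and redundancy \cite{Barrett,Mediano}.

The spiking-bursting model was proposed in \cite{Astro} to imitate the activity of neuron-astrocyte networks. It was observed there that II becomes positive when spontaneous spiking is strong enough. Kanakov, Gordleeva and Zaikin \cite{KGZ} turned this observation into a threshold criterion and found the threshold explicitly for weak time correlations. Their derivation rests on three calculations: a parameter transformation constructed through an auxiliary three-state process, an evaluation of the one- and two-time entropies, and a Taylor expansion with remainder estimates. Two further steps were checked on a grid of parameter values and adopted as assumptions. We know of no later proof of these steps.

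Our aim is a shorter derivation that needs neither assumption. The main observation is that the model reduces to a $2\times2$ probability table which is a product table with extra weight in one corner. Differentiating with respect to that weight expresses the mutual information as the integral of an elementary positive function.

Sections~\ref{sec_def} and~\ref{sec_model} fix the measure and the model. Section~\ref{sec_red} derives the integral formula, and Section~\ref{sec_main} states and proves the criterion. Appendix~\ref{sec_app} proves one inequality, which is used only for the two steps left unproved in \cite{KGZ}.

\section{Definition of the II Measure}\label{sec_def}

Let $x$ and $y$ be the states, at two fixed distinct times, of a stationary process on $N\ge2$ binary nodes. Their mutual information is
\begin{equation}\label{eq_I}
I_{xy}=\sum_{x,y}p(x,y)\log_2\frac{p(x,y)}{p(x)p(y)}.
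\end{equation}
A bipartition $AB$ of the nodes into two non-empty sets has effective information
\begin{equation}
\Peff(AB)=I_{xy}-I_{x_Ay_A}-I_{x_By_B}.
\end{equation}
Following \cite{BarrettSeth}, II is $\Phi=\Peff(AB^{\text{MIB}})$, where the minimum information bipartition $AB^{\text{MIB}}$ is a minimizer of
\begin{equation}\label{eq_mib}
\frac{\Peff(AB)}{\min\{H(x_A),H(x_B)\}}
\end{equation}
and $H$ denotes entropy. When these entropies are positive, $\Phi>0$ holds exactly if $\Peff(AB)>0$ for every bipartition.

\section{The Spiking-Bursting Model}\label{sec_model}

The model \cite{Astro,KGZ} is driven by a stationary two-state process, which is ``spiking'' with probability $p_s$ and ``bursting'' with probability $p_b=1-p_s$. During a burst all nodes equal one, and we write $x=1$ for this state. In the spiking mode, $x$ is drawn from a fixed distribution $s_x$, independently of the driving process and of the draws at other times. Thus $s_1$ is the probability that such a draw gives ones on all nodes. The probability that it gives ones on all nodes of $A$ is denoted by $s_A$. If the nodes spike independently, then $s_As_B=s_1$ for every bipartition.

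As in \cite{KGZ}, the probability of the spiking mode at both times is written as $(1+\epsilon)p_s^2$. It cannot exceed $p_s$, so the non-degenerate, positively correlated models studied there are those with
\begin{equation}\label{eq_range}
0<p_s<1,\qquad 0<\epsilon\le p_b/p_s .
\end{equation}
We assume \eqref{eq_range} throughout. We also assume that no node spikes with probability one, which is the condition for all denominators in \eqref{eq_mib} to be positive.

A state other than $1$ can occur only in the spiking mode. Hence
\begin{equation}\label{eq_prob}
p(x)=p_ss_x,\qquad p(x,y)=(1+\epsilon)\,p(x)p(y)\qquad\text{for } x\ne1,\ y\ne1 .
\end{equation}

\section{Reduction to a Single Integral}\label{sec_red}

Let $q=(1-s_1)p_s$ be the probability that $x\ne1$, and put
\begin{equation}\label{eq_w}
w=1-(1+\epsilon)q .
\end{equation}
Summing \eqref{eq_prob} over $y\ne1$ gives $p(x,1)=w\,p(x)$ for $x\ne1$, and likewise $p(1,y)=w\,p(y)$ for $y\neq1$. So the ratio inside the logarithm in \eqref{eq_I} depends only on which of $x,y$ equal $1$. Merging all other states into one therefore leaves $I_{xy}$ unchanged; this is the usual invariance under sufficient statistics \cite{CoverThomas}. The merged table is
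\begin{equation}\label{eq_table}
\frac1{1+\epsilon}
\begin{pmatrix}(1-w)^2 & w(1-w)\\ w(1-w) & w^2+\epsilon\end{pmatrix}.
\end{equation}
This is the two-time table of the driving process with $p_s$ replaced by $q$. Its mutual information is the function denoted by $I_0(q,\epsilon)$ in \cite{KGZ}.

Keep $w$ fixed and replace $\epsilon$ in \eqref{eq_table} by a variable $t$. With $\ell(a)=a\ln a$, the mutual information multiplied by $(1+t)\ln2$ equals
\[
\ell(w^2+t)-2\ell(w+t)+\ell(1+t)+\text{terms independent of } t .
\]
It vanishes at $t=0$, where the table is a product, and its derivative in $t$ is $\ln[(1+t)(w^2+t)/(w+t)^2]$. Since $(1+t)(w^2+t)=(w+t)^2+t(1-w)^2$, we obtain
\begin{equation}\label{eq_int}
I_0(q,\epsilon)=\frac1{1+\epsilon}\int_0^\epsilon\log_2\left[1+\frac{t(1-w)^2}{(w+t)^2}\right]dt .
\end{equation}

\section{Analysis of the Sign of the ``Whole Minus Sum'' Measure}\label{sec_main}

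In the notation of \cite{Astro,KGZ}, let
\begin{subequations}
\begin{align}
J(s)&=I_0\big((1-s)p_s,\epsilon\big), && 0\le s\le1,\\
g(s)&=J(s)-2J(\sqrt s), && 0\le s\le 1,\\
f(s)&=J(s_1)-J(s)-J(s_1/s), && 0<s_1\le s\le1 .
\end{align}
\end{subequations}
These functions are continuous, and they all vanish at $s=1$. The result of \cite{KGZ}, including the two steps assumed there, is the following.

\begin{theorem}
Assume \eqref{eq_range}, and that no node spikes with probability one.
\begin{enumerate}
\item[(i)] For every spiking distribution, $I_{xy}=J(s_1)$ and $\Peff(AB)=J(s_1)-J(s_A)-J(s_B)$.

\item[(ii)] The function $g$ has exactly one zero $\smin=\smin(p_s,\epsilon)$ in $(0,1)$. It is negative on $[0,\smin)$ and positive on $(\smin,1)$.

\item[(iii)] For $0<s_1<1$, the function $f$ is positive throughout $(s_1,1)$ if and only if $s_1>\smin$. If the nodes spike independently, then $s_1>\smin$ implies $\Phi>0$. If in addition some bipartition has $s_A=s_B$, then the converse holds too.

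\item[(iv)] As $\gamma=\epsilon/p_b^2\to0$, uniformly in $p_s$ and in $0<q\le p_s$,
\begin{align}
I_0(q,\epsilon)&=\frac{\epsilon^2}{2\ln2}\left(\frac q{1-q}\right)^2\big(1+O(\gamma)\big),\label{eq_weak}\\
\smin&=\left(\frac{1-\sqrt{1-4p_sp_b(\sqrt2-1)^2}}{2p_s(\sqrt2-1)}\right)^2\big(1+O(\gamma)\big).\label{eq_thr}
\end{align}
For fixed $p_s$ and any fixed spiking distribution, $\Peff(AB)=\epsilon^2\varphi(AB)+O(\epsilon^3)$ with $\varphi$ independent of $\epsilon$. For small $\epsilon$, the bipartition $AB^{\text{MIB}}$ minimizes \eqref{eq_mib} with $\varphi$ in place of $\Peff$, and $\Phi=\epsilon^2\varphi(AB^{\text{MIB}})+O(\epsilon^3)$.
\end{enumerate}
\end{theorem}

Since $\gamma=\epsilon(1+p_s/p_b)^2$, the condition $\gamma\ll1$ is equivalent to the pair of applicability conditions $\epsilon\ll1$, $\epsilon\ll(p_b/p_s)^2$ found in \cite{KGZ}.

Part (i) is the reduction of Section~\ref{sec_red}, applied to the system and to its two subsystems. Each subsystem is itself a spiking-bursting process with the same $p_s$ and $\epsilon$.

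\medskip\noindent\emph{Proof of (ii) and (iii).}
For $0<s<1$, the quantity $w=1-(1+\epsilon)p_s(1-s)$ lies in $(0,1)$ and is an increasing affine function of $s$. Differentiating \eqref{eq_int} gives
\begin{equation}\label{eq_M}
J'(s)=-\frac{2p_s}{\ln2}\,M(w),\qquad
M(w)=\int_0^\epsilon\left(\frac1{w+t}-\frac w{w^2+t}\right)dt
=\int_0^\epsilon\frac{t(1-w)\,dt}{(w+t)(w^2+t)}>0 .
\end{equation}
We need one more property of $M$, which is proved in Appendix~\ref{sec_app}.

\begin{lemma}\label{lem_convex}
For every $\epsilon>0$ we have $(1/M)'''>0$ on $(0,1)$.
\end{lemma}

Thus $r=-1/J'$ is positive on $(0,1)$, and $r'$ is strictly convex. Put $\lambda(s)=-sJ'(s)=s/r(s)$, and let a dot denote the derivative with respect to the logarithm of the argument. We compare the slopes of $\lambda$ at two points of equal height. Comparing the two flanks of a curve is a device familiar from the study of skewed densities \cite{Runnenburg,vanZwet}.

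\begin{lemma}\label{lem_slopes}
If $0<u<v<1$ and $\lambda(u)=\lambda(v)$, then $0<\dot\lambda(u)<-\dot\lambda(v)$.
\end{lemma}

\begin{proof}
Let $1/k$ be the common value. Then $r(u)=ku$ and $r(v)=kv$, and at both points $\dot\lambda=(k-r')/k^2$. The mean of $r'$ over $[u,v]$ is $k$, so strict convexity gives $r'(u)+r'(v)>2k$. This is the second inequality.

Next, $r'=k$ somewhere in $(u,v)$. Also $r'\le k$ somewhere in $(0,u)$, since otherwise $r(s)-ks$ would increase strictly to zero on $(0,u]$ and $r$ would be negative near $0$. The point $u$ lies between these two points, so strict convexity gives $r'(u)<k$. This is the first inequality.
\end{proof}

Now
\begin{align*}
\dot g(s)&=\lambda(\sqrt s)-\lambda(s), & \ddot g(s)&=\tfrac12\dot\lambda(\sqrt s)-\dot\lambda(s),\\
\dot f(s)&=\lambda(s)-\lambda(s_1/s), & \ddot f(s)&=\dot\lambda(s)+\dot\lambda(s_1/s).
\end{align*}
By Lemma~\ref{lem_slopes}, the second derivative is negative at every critical point of $g$ in $(0,1)$ and at every critical point of $f$ in $(\sqrt{s_1},1)$. So neither function has a local minimum in its interval. We apply the following fact to both.
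\begin{quote}
$(*)$ Let $F$ be continuous on $[a,1]$, with $F(a)\ge0$, $F(1)=0$ and no local minimum in $(a,1)$. Then $F>0$ on $(a,1)$.
\end{quote}
Indeed, a non-positive interior value would force the minimum of $F$ to be attained in the interior.

By \eqref{eq_int}, $g(0)=-J(0)<0$, and $J(s)\sim C(1-s)^2$ with $C>0$ as $s\to1$. Hence $J(s)/J(\sqrt s)\to4$, and $g$ is positive just below $1$. As noted in \cite{KGZ}, it follows that $g$ has a zero in $(0,1)$. Let $\smin$ be the smallest zero. Then $g<0$ on $[0,\smin)$, and $(*)$ gives $g>0$ on $(\smin,1)$. This proves (ii).

If $f>0$ on $(s_1,1)$, then $g(s_1)=f(\sqrt{s_1})>0$, so $s_1>\smin$. Conversely, let $s_1>\smin$. Then $f(\sqrt{s_1})>0$, and $(*)$ gives $f>0$ on $[\sqrt{s_1},1)$. The symmetry $f(s)=f(s_1/s)$ extends this to $(s_1,1)$. With independent spiking, every bipartition then has $s_1<s_A<1$ and $\Peff=f(s_A)>0$, so $\Phi>0$. Finally, with independent spiking a bipartition with $s_A=s_B$ has $\Peff=g(s_1)$. If one exists, $\Phi>0$ forces $s_1>\smin$. This proves (iii).

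\medskip\noindent\emph{Proof of (iv).}
In \eqref{eq_int} we have $1-w=(1+\epsilon)q$ and $|w+t-(1-q)|=|t-\epsilon q|\le\epsilon$. Since $1-q\ge p_b$,
\[
\frac{t(1-w)^2}{(w+t)^2}=t\left(\frac q{1-q}\right)^2\big(1+O(\gamma)\big),
\]
and this quantity is itself $O(\gamma)$. Using $\ln(1+a)=a(1+O(a))$ and integrating over $t$ gives \eqref{eq_weak}.

Let $\sigma^2$ be a zero of $g$ with $0<\sigma<1$, so that $J(\sigma^2)=2J(\sigma)$. Taking square roots and using \eqref{eq_weak}, we find
\[
\sqrt2+O(\gamma)=\frac{(1+\sigma)(p_b+p_s\sigma)}{p_b+p_s\sigma^2}=1+\kappa,
\qquad\text{where}\quad \kappa=\frac{\sigma}{p_b+p_s\sigma^2}.
\]
Thus $\kappa=\sqrt2-1+O(\gamma)$, and $\sigma$ is a root of $\kappa p_sX^2-X+\kappa p_b$. For small $\gamma$ this quadratic is negative at $X=1$, so $\sigma$ is its smaller root:
\[
\sigma=\frac{1-\sqrt{1-4p_sp_b\kappa^2}}{2p_s\kappa}=\frac{2\kappa p_b}{1+\sqrt{1-4p_sp_b\kappa^2}} .
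\]
Because $4p_sp_b\le1$, replacing $\kappa$ by $\sqrt2-1$ changes the last expression by a factor $1+O(\gamma)$, uniformly in $p_s$. This is \eqref{eq_thr}.

The expansion of $\Peff$ follows from (i) and \eqref{eq_weak}. There are finitely many bipartitions, and the denominators in \eqref{eq_mib} do not involve $\epsilon$. So for small $\epsilon$ any minimizer of \eqref{eq_mib} also minimizes its leading coefficient. \qed

\section{Discussion}

The analytical steps of \cite{KGZ} that lead to the threshold are the exact mutual information, the existence of a sign change, and the weak-correlation formulas with their range of validity. Above they are read off from \eqref{eq_table} and \eqref{eq_int}, without either lemma. The parameter scaling of \cite{KGZ} is no longer an input. For two-time distributions it is visible in \eqref{eq_prob}, which involves only $\epsilon$ and the products $p_ss_x$ with $x\ne1$.

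The lemmas replace the two numerical checks. They also confirm the picture suggested in \cite{KGZ}, in which $f$ has at most three extrema. Indeed, two critical points in $(\sqrt{s_1},1)$ would be strict maxima with a local minimum between them. So there is at most one critical point on each side of $\sqrt{s_1}$.

The remark in \cite{KGZ} on negatively correlated spiking carries over. By \eqref{eq_M}, $J$ is decreasing, so $0<s_1\le s_As_B$ implies $\Peff(AB)\ge f(s_A)$. Hence $s_1>\smin$ still gives $\Phi>0$ when $s_1\le s_As_B$ for every bipartition.

The comparison in \cite{KGZ} with the ``decoder based'' measure of \cite{Oizumi} is a separate numerical study, which we have not treated.

\appendix

\section{Convexity of the derivative of $1/M$}\label{sec_app}

Here we prove Lemma~\ref{lem_convex}. Fix $w\in(0,1)$ and put
\[
h=-\frac{wM'(w)}{M(w)},\qquad \beta=\frac{w^2}{w^2+\epsilon},\qquad c=\sqrt\beta\in(0,1),\qquad \eta=h-2\beta .
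\]

\emph{A lower bound for $\eta$.}
Logarithmic differentiation of the last integrand in \eqref{eq_M} shows that $h$ is a weighted mean, over $0\le t\le\epsilon$, of
\[
\frac w{1-w}+\frac w{w+t}+\frac{2w^2}{w^2+t}.
\]
Using $t\le\epsilon\le w^2/\beta$, and then the inequality of arithmetic and geometric means, we get
\begin{equation}\label{eq_eta}
\eta\ \ge\ w+\frac{\beta}{w+\beta}\ \ge\ 2c-\beta\ \ge\ c .
\end{equation}

\emph{Discarding a square.}
For a real polynomial $P(z)$, define the averages
\[
\langle P\rangle_1=\frac1\epsilon\int_0^\epsilon P\left(\frac w{w+t}\right)dt,\qquad
\langle P\rangle_2=\frac1\epsilon\int_0^\epsilon\operatorname{Re}P\left(\frac w{w+i\sqrt t}\right)dt .
\]
Since $w/(w^2+t)=\operatorname{Re}\,(w+i\sqrt t)^{-1}$, the first integral in \eqref{eq_M} gives
\[
m_j:=\frac{(-1)^jw^{j+1}}{j!\,\epsilon}\,M^{(j)}(w)=\langle z^{j+1}\rangle_1-\langle z^{j+1}\rangle_2 .
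\]
In this notation $m_1=hm_0$, and
\[
\left(\frac1M\right)'''=-\frac{M'''}{M^2}+\frac{6M'M''}{M^3}-\frac{6(M')^3}{M^4}
=\frac{6\,(m_3-2hm_2+h^2m_1)}{\epsilon w^2m_0^2}.
\]
Let $Q(z)=z^2-hz+e$ with any real constant $e$. The terms of $\langle Q^2\rangle_1-\langle Q^2\rangle_2$ that contain $e$ add up to $2e(m_1-hm_0)=0$. Therefore
\[
m_3-2hm_2+h^2m_1=\langle Q^2\rangle_1-\langle Q^2\rangle_2\ \ge\ -\langle Q^2\rangle_2 .
\]
We choose $e=\beta(1+\eta)$, the value for which $Q$ is purely imaginary at the endpoint $z=w/(w+i\sqrt\epsilon)$. It remains to show that $\langle Q^2\rangle_2<0$.

\emph{Evaluating the average.}
Substitute $v=w^2/(w^2+t)$. The measure $dt/\epsilon$ becomes $\beta\,dv/[(1-\beta)v^2]$ on $[\beta,1]$. The first four powers of $w/(w+i\sqrt t)$ have real parts $v$, $2v^2-v$, $4v^3-3v^2$ and $8v^4-8v^3+v^2$. With $\mu=\ln(1/\beta)/(1-\beta)$, integration gives
\[
\langle z\rangle_2=\beta\mu,\qquad
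\langle z^2\rangle_2=\beta(2-\mu),\qquad
\langle z^3\rangle_2=\beta(2\beta-1),\qquad
\langle z^4\rangle_2=\tfrac13\beta(8\beta^2-4\beta-1).
\]
Expanding the square of $Q=z^2-(2\beta+\eta)z+\beta(1+\eta)$, we obtain
\begin{equation}\label{eq_UV}
-\langle Q^2\rangle_2=\beta\big[(\mu-1)U-(1-\beta)V\big],
\end{equation}
where
\begin{align*}
U&=(1+2\beta)\eta^2+4\beta(2+\beta)\eta+2\beta(1+4\beta)>0,\\
V&=\eta^2+2(1+2\beta)\eta+\tfrac13(16\beta-1).
\end{align*}

\emph{Removing the logarithm.}
We use the classical bound for the logarithmic mean \cite{Carlson},
\[
\frac1\mu=\int_0^1\beta^a\,da\ \le\ \frac d6,\qquad d=1+4c+c^2 .
\]
It holds because Simpson's rule overestimates the integral of a function with positive fourth derivative. Hence $\mu-1\ge(1-c)(5+c)/d$, and \eqref{eq_UV} is at least $\beta(1-c)W/d$, where
\begin{align*}
W&=(5+c)U-(1+c)\,d\,V\\
&=(4-4c+5c^2+c^3)\,\eta^2-2(1-c)^2(1+7c)\,\eta+\tfrac13(1+5c+19c^2-73c^3+40c^4+8c^5).
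\end{align*}
By \eqref{eq_eta} we may write $\eta=c+\theta$ with $\theta\ge0$. Then $3W=3a_2\theta^2-6a_1\theta+a_0$, where
\begin{alignat*}{2}
a_2&=4-4c+5c^2+c^3 &&\ \ge\ 4(1-c),\\
a_1&=1+c-8c^2-c^2(1-c)^2 &&\ \le\ \tfrac{23}{20}(1-c),\\
a_0&=1-c+c^2(1-7c+13c^2)+11c^5 &&\ \ge\ 1-c .
\end{alignat*}
The second bound holds because $23(1-c)-20(1+c-8c^2)=3-43c+160c^2$ has negative discriminant. The third holds because $1-7c+13c^2$ also has negative discriminant. Consequently
\[
3W\ \ge\ (1-c)\left(12\theta^2-\tfrac{69}{10}\theta+1\right)>0,
\]
since $(69/10)^2<48$. Thus $\langle Q^2\rangle_2<0$, and Lemma~\ref{lem_convex} follows. \qed

\end{document}
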